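\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fx}{\mathfrak{x}}
\newcommand{\fy}{\mathfrak{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\dg}{\ {}^{\dagger}}

\title[Hidden minima via sums of squares]{Hidden Minima in Two-Layer ReLU Networks via Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

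\begin{abstract}
We study the squared loss of a two-layer ReLU network with $d$ Gaussian inputs and an orthonormal target. Arjevani distinguished its hidden minima from its non-hidden ones by the symmetry available to arcs along which the loss grows least. His proof rests on high-order Puiseux expansions of four families of minima and of their Hessian eigenvalues. We give a proof by hand that treats the four families together and uses only the first terms of the minima. After a scalar shift, the Hessian is a sum of three squares with a small correction, governed by the angles between the neurons and their targets. The spectrum and the symmetry types are read from this formula. Seven entries of the original eigenvalue table are corrected, with no effect on the conclusions about symmetry.
\end{abstract}
\maketitle

\section{Introduction}

Why gradient methods reach some local minima of a neural network and avoid others is poorly understood, even for two layers. A standard test case is
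\begin{equation}\label{eq:loss}
\cL(W)=\frac12\,\mathbb{E}_{\mathbf{x}\sim\mathcal{N}(0,I_d)}
\Big(\sum_{i=1}^d\sigma(\ip{w_i}{\mathbf{x}})-\sum_{i=1}^d\sigma(\ip{e_i}{\mathbf{x}})\Big)^2,
\qquad \sigma(t)=\max\{0,t\},
\end{equation}
where $W$ lies in the space $M(d,d)$ of $d\times d$ matrices and has rows $w_i$. Any orthonormal target reduces to this one by an orthogonal change of variables.

Safran and Shamir \cite{SS} showed that $\cL$ has spurious minima. Arjevani and Field constructed infinite families of them and computed the leading terms of their Hessian spectra \cite{AFmodel,AF20,AF21}. Along families of \emph{type II} the loss tends to zero as $d$ grows. Along families of \emph{type I} it does not, and these minima are called \emph{hidden} because training is not observed to find them. The spectra of the two types agree up to $O(d^{-1/2})$.

Arjevani \cite{A} separated the types by studying, at a minimum $C$, the arcs that realize
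\[
m(r)=\min_{\|W-C\|=r}\cL(W),\qquad M(r)=\max_{\|W-C\|=r}\cL(W),
\]
where $\|\cdot\|$ is the Frobenius norm. His main result \cite[Theorem 2]{A} expands the Hessian eigenvalues of four families one term further, and concludes that arcs giving $m(r)$ are forced to break more symmetry for type I than for type II. The proof develops the Puiseux series of each family to higher order and then expands the eigenvalues of blocks of size up to $5\times5$. That computation is not displayed in \cite{A}, and we know of no other proof. Later work describes the minima through summary statistics \cite{HLS}, and Hessian spectra of more general networks as perturbations of symmetric ones \cite{A26}.

We give a complete proof, with three simplifications.
\begin{itemize}[leftmargin=*]
\item \emph{No higher-order expansion of the minima.} The Hessian contains sums of $d$ terms, which magnify errors in the entries of $C$. The same sums occur in the gradient, so two entries of the equation $\nabla\cL(C)=0$ evaluate them (Lemma~\ref{lem:crit}).

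\item \emph{One formula for all families.} Let $\delta_i$ be the sine of the angle between $w_i$ and $e_i$. In coordinates attached to the neurons, the shifted Hessian is a sum of three squares, lowered by terms proportional to the $\delta_i$ (Lemma~\ref{lem:normal}). A skew perturbation of neurons $i,j$ is lowered by $(\delta_i+\delta_j)/2$. The least eigenvalue is therefore decided by which neurons are tilted most, and this is where the types differ. Table~\ref{tab} follows without diagonalizing any matrix larger than $2\times2$.

\item \emph{No o-minimal theory.} Taylor's formula controls all extremizers on small spheres, whether or not they lie on an arc (Lemma~\ref{lem:arcs}).
\end{itemize}

The passage from eigenspaces to isotropy is the idea of \cite{A}. The use of the isotypic decomposition comes from \cite{AF20}, which already contains several entries of Table~\ref{tab}. A closed form for the Hessian is in \cite{SS}. The nearest precursor of our formula is the bound $\nabla^2\cL(I_d)\succeq\frac14-\frac1{2\pi}$, proved in \cite{SYS} by splitting the Hessian into two matrices.

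\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.75}
\begin{tabular}{|c|c||c|c|c|c|}\hline
Rep.&Mult.&$C_0^{\I}$&$C_0^{\II}$&$C_1^{\I}$&$C_1^{\II}$\\\hline\hline
$\ft$&$1$&&&$\lambda_--\frac{2(\pi-2)}{\pi^2d}\dg$&$\lambda_-+\frac{2(\pi-2)}{\pi^2d}$\\
&&&&$\frac14-\frac{2(\pi-2)}{\pi^2\sqrt d}\dg$&$\frac14-\frac{4}{\pi^2\sqrt d}\dg$\\
&&&&$\frac d4+\frac14$&$\frac d4+\frac14$\\\cline{3-6}
&&\multicolumn{4}{c|}{$\frac d{2\pi}+\frac{\pi^2-6\pi+4}{4\pi(\pi-2)}$\quad and\quad $\frac d4+\frac{\pi^2+2\pi-4}{4\pi(\pi-2)}$\quad(all families)}\\\hline
$\fs$&$n-1$&$\lambda_-+O(d^{-3/2})$&\fbox{$\lambda_-$}&$\lambda_-+O(d^{-3/2})$&$\lambda_-+O(d^{-3/2})\dg$\\
&&&&$\lambda_--\frac{\pi-1}{\pi^2\sqrt d}\dg$&\fbox{$\lambda_--\frac1{\pi^2\sqrt d}$}\\
&&$\frac14-\frac2{\pi\sqrt d}$&$\frac14+\frac{\pi-1}{\pi^2d}$&$\frac14-\frac2{\pi\sqrt d}\dg$&$\frac14-\frac{2\pi^2-7\pi+8}{\pi^3d}$\\
&&&&$\lambda_+-\frac{\pi-1}{\pi^2\sqrt d}\dg$&$\lambda_+-\frac1{\pi^2\sqrt d}$\\\cline{3-6}
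&&\multicolumn{4}{c|}{$\frac d4+\frac14$\quad(all families)}\\\hline
$\fx$&$\frac{(n-1)(n-2)}2$&\fbox{$\lambda_--\frac1{\pi\sqrt d}$}&\fbox{$\lambda_-$}&\fbox{$\lambda_--\frac1{\pi\sqrt d}$}&$\lambda_--\frac1{\pi d}$\\\hline
$\fy$&$\frac{n(n-3)}2$&$\lambda_+-\frac1{\pi\sqrt d}$&$\lambda_+$&$\lambda_+-\frac1{\pi\sqrt d}$&$\lambda_+-\frac1{\pi d}$\\\hline
\end{tabular}
\medskip
\caption{The Hessian spectrum at $C_p^{\I}$ and $C_p^{\II}$, with $n=d-p$ and $\lambda_\pm=\frac{\pi\pm2}{4\pi}$. An entry ending in a term of order $d^{-k/2}$ has error $O(d^{-(k+1)/2})$, and the bare entries $\lambda_\pm$ are exact. Least eigenvalues are boxed. Daggers mark corrections to \cite[Table 2]{A}.}\label{tab}
\end{table}

\section{Framework: the minima, the tangency set and symmetry}

\subsection{The four families}
Let $p\in\{0,1\}$, $n=d-p$ and $\kappa=2-4/\pi$. Consider matrices whose leading $n\times n$ block has $a_1$ on the diagonal and $a_2$ elsewhere. If $p=1$, the entries $(i,d)$ and $(d,i)$, $i\le n$, are $a_3$ and $a_4$, and the entry $(d,d)$ is $a_5$. The families are the global minimum $C_0^{\II}=I_d$ and three families of minima of this shape, constructed in \cite[Theorem 1]{AF21}. Up to $O(d^{-3/2})$, their entries are
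\begin{equation}\label{eq:families}
\begin{array}{c|ccccc}
&a_1&a_2&a_3&a_4&a_5\\\hline
C_0^{\I}&-1+2/d&2/d&&&\\
C_1^{\I}&-1+2/d&2/d&0&\kappa/d&1+O(1/d)\\
C_1^{\II}&1&0&2/d&4/(\pi d)&-1+O(1/d)
\end{array}
\end{equation}
We use only that they are critical points satisfying \eqref{eq:families}. We also use that $\cL$ is $C^2$ wherever no row vanishes \cite[Lemma 1]{SYS}.

The loss is invariant under $S_d\times S_d$, acting on rows and columns. The \emph{isotropy group} of a matrix is its stabilizer. Let
\[
G_k=\Delta(S_{d-k}\times S_1^k)
\]
be the group that permutes the first $d-k$ rows and columns simultaneously. For large $d$, \eqref{eq:families} shows that each minimum $C$ above has isotropy group $G_p\cong S_n$. This group contains the isotropy group of every matrix close enough to $C$.

\subsection{Tangency arcs}
The \emph{tangency set} of $C$ consists of the points $W$ at which $\nabla\cL(W)$ is parallel to $W-C$, and a \emph{tangency arc} is a $C^1$ arc in this set starting at $C$ \cite{A,A24}. An arc $\gamma$ \emph{gives} $m(r)$ if $\|\gamma(r)-C\|=r$ and $\cL(\gamma(r))=m(r)$, and likewise for $M(r)$. Write $E_{\min}$ and $E_{\max}$ for the eigenspaces of the least and greatest Hessian eigenvalues at $C$.

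\begin{lemma}\label{lem:arcs}
Let $f$ be $C^2$ near a critical point $C$ and invariant under a finite orthogonal group $\Gamma$ fixing $C$. Consider $f$ on the sphere of radius $r$ about $C$, as $r\to0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The directions $(W-C)/r$ of minimizers accumulate only in $E_{\min}$, and those of maximizers only in $E_{\max}$.
\item If a subgroup of $\Gamma$ fixes no nonzero vector of $E_{\min}$, it fixes no minimizer for small $r$. Otherwise it fixes a point of the tangency set on the sphere at which $f$ is within $o(r^2)$ of its minimum.
\item If $\Gamma$ fixes $E_{\max}$ pointwise, it fixes every maximizer for small $r$.
\end{enumerate}
\end{lemma}

We use the following term in the sense in which it is established in \cite[Theorem 1 and Corollary 2]{A}.

\begin{definition}\label{def:max}
The \emph{maximal isotropy type} of a $G_p$-invariant subspace is the largest $G_k$, $k\ge p$, fixing a nonzero vector in it. The maximal isotropy type of arcs giving $m(r)$ is that of $E_{\min}$, the eigenspace containing their initial directions.
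\end{definition}

By Lemma~\ref{lem:arcs}(ii), no larger group of the chain fixes such an arc. All proofs are in the appendix.

\section{Main results: the spectrum and the symmetry of tangency arcs}

Let $\bV_\ft\subset M(d,d)$ be the space of $G_p$-fixed matrices, of dimension $2+3p$. Let $Z=\{z\in\RR^n:\sum z_i=0\}$ be the standard representation of $S_n$. We embed $Z$ in $M(d,d)$ in $3+2p$ ways. Within the leading block, $z_i$ may be placed at $(i,i)$, at all off-diagonal positions of row $i$, or at those of column $i$. If $p=1$, it may also be placed at $(i,d)$ or at $(d,i)$. Let $\bV_\fs$ be the sum of these copies of $Z$. Finally, let $\bV_\fx$ and $\bV_\fy$ consist of the skew-symmetric and the symmetric matrices, respectively, that are supported in the leading block and have zero diagonal and zero row sums.

The next statement is classical in substance. For $p=0$ it is \cite[Theorem 1]{A}.

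\begin{theorem}\label{thm:rep}
For $n\ge4$, $M(d,d)$ is the orthogonal sum of $\bV_\ft$, $\bV_\fs\cong\RR^{3+2p}\otimes Z$, $\bV_\fx$ and $\bV_\fy$. Every $G_p$-equivariant linear self-map has the form
\begin{equation}\label{eq:commutant}
A_\ft\oplus(A_\fs\otimes I_Z)\oplus\alpha_\fx I\oplus\alpha_\fy I,\qquad\alpha_\fx,\alpha_\fy\in\RR.
\end{equation}
The maximal isotropy types of the four components are $G_p,G_{p+1},G_{p+2},G_{p+2}$. The subspaces these groups fix in them are, in order, $\bV_\ft$, $\RR^{3+2p}\otimes(1,\dots,1,1-n)$, a line and a line.
\end{theorem}

\subsection{Type I and type II minima}
We can now state the main theorem, \cite[Theorem 2]{A}.

\begin{theorem}\label{thm:main}
For $p\in\{0,1\}$, the Hessian eigenvalues at $C_p^{\I}$ and $C_p^{\II}$ are those of Table~\ref{tab}. For all sufficiently large $d$:
\begin{enumerate}[label=\textup{\Alph*.},leftmargin=*]
\item The maximal isotropy type of tangency arcs giving $m(r)$ is $\Delta(S_{d-p-2}\times S_1^{p+2})$ for type~I, and $\Delta(S_{d-p-1}\times S_1^{p+1})$ for type~II.
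\item For small $r$, every tangency arc giving $M(r)$ has isotropy $\Delta(S_{d-p}\times S_p)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The statement differs from the printed one in three ways.

First, seven eigenvalues are corrected. Five have a $d^{-1/2}$ term that is missing in \cite{A}, and two have a different coefficient of $1/d$. None of the seven is extremal, and all other entries agree as far as they are printed there.

Second, assertion A is printed with factors $S_{p+2}$ and $S_{p+1}$. These must be read as $S_1^{p+2}$ and $S_1^{p+1}$, as in Corollary 2 and Section 4 of \cite{A}. For $p=1$ the printed groups do not fix $C$.

Third, assertion B is proved here for every arc, and for its points as well as its initial direction.
\end{remark}

\begin{remark}\label{rem:attain}
As in \cite{A}, assertion A identifies the largest admissible symmetry. It cannot be strengthened to say that an exact minimizer always has this symmetry: at $C_0^{\II}$, for $d\ge4$ and small $r$, no minimizer is fixed by $G_1$. This is shown in Appendix~\ref{app:attain} and is not needed for the theorem.
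\end{remark}

\section{Concluding remarks}

The proof gives a geometric reason for assertion A. At a type I minimum the first $n$ neurons are tilted by about $2/\sqrt d$, while the last neuron, if $p=1$, is tilted by only $\kappa/\sqrt d$. The cheapest perturbations are skew in two of the first $n$ indices, and so single out at least two of them. At $C_1^{\II}$ the first $n$ tilts are about $2/d$ and the last is about $4/(\pi\sqrt d)$. The cheapest perturbations pair the last neuron with the others, and need single out only one further index. Which direction in $E_{\min}$ the exact minimizers select at the three spurious families depends on higher derivatives, and is decided neither here nor by the argument of \cite{A}.

\appendix

\section{Proof of Lemma~\ref{lem:arcs}}

Let $H=\nabla^2f(C)$. Uniformly over unit vectors $X$,
\[
f(C+rX)=f(C)+\tfrac12r^2\ip{HX}{X}+o(r^2).
\]
This gives (i). It also gives the first half of (ii), since a limit of fixed unit vectors is a fixed unit vector. For the second half, minimize $f$ over the points of the sphere fixed by the subgroup. The gradient at a fixed point is fixed, so the Lagrange condition holds in the whole space.

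For (iii), suppose that $gW\ne W$ for some $g\in\Gamma$ and a sequence of maximizers $W\to C$. We have $\nabla f(W)=\lambda(W-C)$, and by (i) $\lambda$ tends to the greatest eigenvalue of $H$. By invariance,
\[
\lambda(W-gW)=\nabla f(W)-\nabla f(gW)=(H+o(1))(W-gW).
\]
So the normalized differences $W-gW$ accumulate at a unit vector of $E_{\max}$. But they are orthogonal to every $g$-fixed vector, hence to $E_{\max}$, a contradiction.\qed

\section{Proof of Theorem~\ref{thm:rep}}

The copies of $Z$ are independent, because $z_i+z_j'=0$ for all $i\ne j$ forces $z$ and $z'$ to be constant. They are orthogonal to $\bV_\ft$. A matrix is orthogonal to $\bV_\ft\oplus\bV_\fs$ exactly when it is supported in the leading block and has zero diagonal, row sums and column sums. Such matrices form $\bV_\fx\oplus\bV_\fy$, with summands of dimensions $\binom n2-(n-1)$ and $\binom n2-n$.

The maps \eqref{eq:commutant} are equivariant and form a space of dimension $(2+3p)^2+(3+2p)^2+2$, which is $15$ or $52$. The space of all equivariant maps has one dimension for each $S_n$-orbit of quadruples of indices, a standard count (see \cite{M}). An orbit is a pattern of equalities among the four indices, together with the index $d$ if $p=1$. Sets of four and five elements have $15$ and $52$ partitions, so there are no other equivariant maps.

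In $Z$, the group $S_n$ fixes only $0$, and $S_{n-1}$ fixes the line through $(1,\dots,1,1-n)$. In a $G_{p+2}$-fixed element of $\bV_\fx\oplus\bV_\fy$, the entries $(n-1,n)$ and $(n,n-1)$ are free, and the vanishing sums determine the rest. This gives one skew and one symmetric line. If the element is also $G_{p+1}$-fixed, the vanishing sums of row and column $n$ force both entries to be zero.\qed

\section{Proof of Theorem~\ref{thm:main}}

Put $\ep=n^{-1/2}=d^{-1/2}+O(d^{-3/2})$ and $\nu=\ep(e_1+\dots+e_n)$, and write $|\cdot|$ for the Euclidean norm. If $p=1$ we denote the last index by $*$. If $p=0$, all terms involving $*$, $a_3$ or $a_4$ are omitted. Implied constants do not depend on $d$. A quadratic form is $O(\ep^k)$ if it is so on unit vectors.

\subsection{Derivatives of the loss}
For vectors $w,w'$ of lengths $\ell,\ell'$, whose angle has cosine $t$ and sine $s$, put $K(w,w')=\ell\ell'(s+t\arcsin t)$. The arc-cosine kernel formula \cite{CS} says that $\mathbb{E}\,\sigma(\ip w{\mathbf x})\sigma(\ip{w'}{\mathbf x})=\frac14\ip w{w'}+\frac1{2\pi}K(w,w')$. Hence
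\begin{equation}\label{eq:closed}
2\pi\cL=\frac\pi4\Big|\sum_iw_i-\one\Big|^2+\frac\pi4\|W\|^2+\sum_{i<j}K(w_i,w_j)-\sum_{i,j}K(w_i,e_j)+\text{const}.
\end{equation}
Move $w$ with constant velocity $x=\xi w/\ell+y$, where $y\perp w$, and similarly $w'$. Using $\dot s=-t\dot t/s$ twice,
\begin{align*}
\dot K&=s\,(\ell\ell')^{\textstyle\cdot}+\arcsin t\;\ip w{w'}^{\textstyle\cdot},\\
\ddot K&=s\,(\ell\ell')^{\textstyle\cdot\cdot}+2\arcsin t\;\ip x{x'}+\ell\ell'\,\dot t^{\,2}/s\\
&=s\Big(\frac{\ell'}{\ell}|y|^2+\frac{\ell}{\ell'}|y'|^2+2\xi\xi'\Big)+2\arcsin t\;\ip x{x'}+\frac{(\ip y{w'}+\ip{y'}w)^2}{\ell\ell's}.
\end{align*}
The last fraction is $O(s)$. Since $\cL$ is $C^2$, it is to be read as $0$ when $s=0$.

Write $w_i=\ell_iu_i$ with $|u_i|=1$, and put
\[
t_{ij}=\ip{u_i}{u_j},\quad s_{ij}=\sqrt{1-t_{ij}^2},\quad\delta_i=\sqrt{1-u_{ii}^2},\quad
c_i=\frac1{\ell_i}\Big(\sum_{j\ne i}\ell_js_{ij}-\sum_j\sqrt{1-u_{ij}^2}\Big).
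\]
With $\arcsin$ applied entrywise on the right, the equation $\nabla\cL=0$ reads
\begin{equation}\label{eq:grad}
\frac\pi2\Big(\sum_jw_j-\one\Big)+\Big(\frac\pi2+c_i\Big)w_i+\sum_{j\ne i}\arcsin(t_{ij})\,w_j=\arcsin u_i .
\end{equation}
For a matrix $X$ with rows $x_i=\xi_iu_i+y_i$, $y_i\perp u_i$, put $Y_{ij}=\ip{y_i}{u_j}$. Then
\begin{equation}\label{eq:hess}
\begin{split}
2\pi\nabla^2\cL[X,X]={}&\frac\pi2\Big|\sum_ix_i\Big|^2+\frac\pi2\|X\|^2+\sum_{i\ne j}\big(s_{ij}\xi_i\xi_j+\arcsin(t_{ij})\ip{x_i}{x_j}\big)\\
&+\sum_{i<j}\frac{(\ell_jY_{ij}+\ell_iY_{ji})^2}{\ell_i\ell_js_{ij}}+\sum_i\Big(c_i|y_i|^2-\sum_j\frac{y_{ij}^2}{\ell_i(1-u_{ij}^2)^{1/2}}\Big).
\end{split}
\end{equation}

\subsection{Consequences of criticality}
From now on $W=C$ is one of the four minima. Substituting \eqref{eq:families} determines $c_i$ only up to $O(\ep)$, which is the order we need to resolve. Equation \eqref{eq:grad} supplies the missing precision.

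\begin{lemma}\label{lem:crit}
Both $\ell_i-1$ and $c_i+\delta_i$ are $O(\delta_i^2+\ep^3)$. The numbers $\beta=t_{12}/\ep^4$ and $\tau=t_{1*}/\ep^2$ are bounded, where $\tau=0$ if $p=0$. Up to factors $1+O(\ep)$,
\[
\begin{array}{c|cccc}
&\delta_1&\delta_*&\tau&\beta\\\hline
C_0^{\I}&2\ep&&0&O(1)\\
C_1^{\I}&2\ep&\kappa\ep&\kappa&O(1)\\
C_0^{\II}&0&&0&0\\
C_1^{\II}&2\ep^2&4\ep/\pi&-\kappa&2\kappa
\end{array}
\]
\end{lemma}

\begin{proof}
The case $C_0^{\II}$ is immediate. Otherwise \eqref{eq:families} gives $\ell_1=1+O(\ep^3)$ and $\ell_*=1+O(\ep^2)$. The identities
\begin{align*}
\ell_1^2\delta_1^2&=(n-1)a_2^2+a_3^2,&\ip{w_1}{w_2}&=a_2\big(2a_1+(n-2)a_2\big)+a_3^2,\\
\ell_*^2\delta_*^2&=na_4^2,&\ip{w_1}{w_*}&=a_4\big(a_1+(n-1)a_2\big)+a_3a_5
\end{align*}
give $\delta_*$, $\tau$, the type I value of $\delta_1$, and $t_{12}=O(\ep^3)$. For $j\ne i$, both $t_{ij}$ and $u_{ij}$ are $O(\ep^2)$. Hence
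\begin{equation}\label{eq:c}
c_i+\delta_i=\sum_j(\ell_j-1)+O(\ep^2)=O(\ep).
\end{equation}
Let $h=a_1+(n-1)a_2+a_4-1$. The first coordinate of \eqref{eq:grad}, for $i=2$ and $i=1$, gives
\[
\frac\pi2h+\Big(\frac\pi2-1\Big)a_2=O(\ep^3),\qquad
\frac\pi2h+\Big(\frac\pi2+c_1\Big)a_1=\operatorname{sgn}(a_1)\Big(\frac\pi2-\delta_1\Big)+O(\ep^3).
\]
For type I we get $h=O(\ep^2)$ and then $c_1+\delta_1=O(\ep^2)$. Also $2a_1+(n-2)a_2=h+1+a_1-a_2-a_4=O(\ep^2)$, so $\beta$ is bounded.

For $C_1^{\II}$ we get $h=O(\ep^3)$ and then $c_1+\delta_1=O(\ep^3)$. The definition of $h$ now yields $a_2=-\frac4\pi\ep^4+O(\ep^5)$, which gives $\delta_1$ and $\beta$.

In both cases \eqref{eq:c} shows that $c_*+\delta_*=c_1+\delta_1+O(\ep^2)=O(\ep^2)$.
\end{proof}

\subsection{The sum of squares}
Let $U$ have rows $u_i$, and let $\Theta=UU^\top=(t_{ij})$. By Lemma~\ref{lem:crit}, $\|\Theta-I\|=O(\ep)$ and, in operator norm,
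\[
\Theta=I+\tau\ep(\nu e_*^\top+e_*\nu^\top)+\beta\ep^2\nu\nu^\top+O(\ep^4).
\]
The matrix $Y$ has zero diagonal and rows $Y_i=Uy_i$. Thus $X\mapsto\operatorname{diag}(\xi)+Y$ is an equivariant linear bijection, and it preserves the components of Theorem~\ref{thm:rep}. Put $\rho=Y\nu$. Expanding $\Theta^{-1}$ in $|y_i|^2=\ip{Y_i}{\Theta^{-1}Y_i}$ gives
\begin{equation}\label{eq:norm}
\|X\|^2=|\xi|^2+\|Y\|^2+\sum_i\big(-2\tau\ep\rho_iY_{i*}+(\tau^2-\beta)\ep^2\rho_i^2+\tau^2\ep^2Y_{i*}^2\big)+O(\ep^3).
\end{equation}
We study the shifted form
\[
q(X)=2\pi\nabla^2\cL(C)[X,X]-\Big(\frac\pi2-1\Big)\|X\|^2 .
\]
An eigenvalue $\mu$ of $q$ corresponds to the Hessian eigenvalue $\lambda_-+\mu/(2\pi)$. Let $J$ be the set of indices whose tilt $\delta_i$ has exact order $\ep$: all indices for type I, only $*$ for $C_1^{\II}$, and none for $C_0^{\II}$.

\begin{lemma}\label{lem:normal}
We have
\begin{equation}\label{eq:normal}
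\begin{split}
q(X)={}&\frac\pi2\Big|\sum_ix_i\Big|^2+\Big(\sum_i\xi_i\Big)^2+\frac12\|Y+Y^\top\|^2\\
&-\sum_i\delta_i|Y_i|^2-\sum_{i\in J}\delta_i\rho_i^2+\sum_{i\ne j}t_{ij}\ip{x_i}{x_j}+\cE,
\end{split}
\end{equation}
where
\begin{equation}\label{eq:error}
\cE=O(\ep^3)\|X\|^2+O(\ep^2)\sum_{i\in J\text{ or }j\in J}Y_{ij}^2 .
\end{equation}
The second line of \eqref{eq:normal} is $O(\ep)$, and vanishes identically at $C_0^{\II}$.
\end{lemma}

\begin{proof}
We simplify \eqref{eq:hess} modulo errors of the form \eqref{eq:error}. The matrix $(t_{ij}^2)_{i\ne j}$ has norm $O(\ep^3)$, so we may replace $s_{ij}$ by $1$ and $\arcsin t_{ij}$ by $t_{ij}$. By Lemma~\ref{lem:crit} we may replace $\ell_i$ by $1$ and $c_i$ by $-\delta_i$. For $j\ne i$ we may replace $1-u_{ij}^2$ by $1$. The $\xi$-terms become $(\sum\xi_i)^2-|\xi|^2$, the sum over $i<j$ becomes $\frac12\|Y+Y^\top\|^2$, and the $i$th term of the last sum becomes
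\[
-|y_i|^2-\delta_i|y_i|^2-(\delta_i^{-1}-1)y_{ii}^2 .
\]
Since $|\xi|^2+\sum|y_i|^2=\|X\|^2$, this accounts for the shift. We may also replace $\delta_i|y_i|^2$ by $\delta_i|Y_i|^2$.

It remains to treat $y_{ii}$. Write $u_i=u_{ii}e_i+\delta_io_i$, with $o_i$ a unit vector. As $y_i\perp u_i$,
\[
(\delta_i^{-1}-1)y_{ii}^2=\frac{\delta_i}{1+\delta_i}\ip{y_i}{o_i}^2 .
\]
For $i\in J$, \eqref{eq:families} shows that both $o_i$ and $U^\top\nu$ equal $\nu+O(\ep)$, so this term is $\delta_i\rho_i^2+O(\ep^2)|Y_i|^2$. For $C_1^{\II}$ and $i\le n$, the bound $a_2=O(\ep^4)$ gives $o_i=e_*+O(\ep)=-u_*+O(\ep)$. The term is then $O(\ep^2)Y_{i*}^2+O(\ep^4)|Y_i|^2$, which is part of $\cE$. At $C_0^{\II}$ the term is absent and all replacements are exact.
\end{proof}

We find the eigenvalues by completing squares. If a symmetric matrix $F$ with blocks $F_{00},F_{01},F_{10},F_{11}$ has $F_{11}$ invertible, it is congruent to $F^\flat\oplus F_{11}$, where
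\[
F^\flat=F_{00}-F_{01}F_{11}^{-1}F_{10}
\]
is the Schur complement \cite{H}. The number of eigenvalues of $q$ below $\mu$ is the negative index of $q-\mu\|\cdot\|^2$, and so can be counted after such an elimination.

\subsection{The large eigenvalues}
The first two squares in \eqref{eq:normal} vanish on
\[
N=\Big\{X:\sum_ix_i=0,\ \sum_i\xi_i=0\Big\}=\{X:Y^\top\one=-\Theta\xi,\ \ip\one\xi=0\}.
\]
Its complement $N^\perp$ is spanned by $U$ and the matrices $X_v=d^{-1/2}\one v^\top$, $v\in\RR^d$. Put $\bar u=d^{-1/2}\sum u_i$, so that $|\bar u|^2=d^{-1}\sum_{i,j} t_{ij}=1+O(\ep^2)$. Every element of $N^\perp$ can be written as
\[
X'=X_v+b\,\frac{U-X_{\bar u}}{\sqrt{d-|\bar u|^2}},\qquad\|X'\|^2=|v|^2+b^2 .
\]
The $Y$-coordinates of $U$ vanish, and those of $X_v$ are $d^{-1/2}(\ip v{u_j}-t_{ij}\ip v{u_i})$. For unit $X'$ this gives $Y'=d^{-1/2}\one(Uv)^\top+O(\ep)$, and therefore
\[
q(X')=\Big(\frac\pi2d+1\Big)|v|^2+\ip v{\bar u}^2+\Big(\ip v{\bar u}+b\sqrt{d-|\bar u|^2}\Big)^2+O(\ep).
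\]
Up to $O(\ep)$, this form has the eigenvalue $\frac\pi2d+1$ on $\{v\perp\bar u,\ b=0\}$, a space made of one copy of $Z$ and $p$ fixed lines. The remaining plane lies in $\bV_\ft$, and there the form has matrix
\begin{equation}\label{eq:large}
\begin{pmatrix}\frac\pi2d+3&\sqrt d\\\sqrt d&d-1\end{pmatrix},\quad\text{with eigenvalues}\quad
\frac\pi2d+3+\frac2{\pi-2},\quad d-1-\frac2{\pi-2},
\end{equation}
again up to $O(\ep)$.

For unit $X\in N$ we have $Y^\top\one=O(1)$, so the coupling between $N$ and $N^\perp$ is
\[
q(X,X')=\ip{Y+Y^\top}{Y'}+O(\ep)=\ip{U^\top\rho}{v}+O(\ep).
\]
This coupling and $q|_N$ are bounded. For $\mu\ge d/2$, eliminating $N$ thus changes the form on $N^\perp$ by $O(\ep^2)$. The $d+1$ values just found are therefore the large eigenvalues of $q$, up to $O(\ep)$.

For bounded $\mu$ we eliminate $N^\perp$ instead, where the inverse of $q-\mu\|\cdot\|^2$ is $O(\ep^2)$. Since $\ip{U^\top\rho}{\bar u}=\nu^\top Y\nu+O(\ep)=O(\ep)$, the coupling vector lies within $O(\ep)$ of $\{v\perp\bar u,\ b=0\}$, and its length is $|\rho|+O(\ep)$. So the elimination subtracts $\frac2\pi\ep^2|\rho|^2+O(\ep^3)$. Moreover, on $N$,
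\[
\sum_{i\ne j}t_{ij}\ip{x_i}{x_j}=-2\tau\ep^2|x_*|^2+O(\ep^4).
\]
Up to $O(\ep^3)$, the other eigenvalues of $q$ are thus those of the following form on $N$:
\begin{equation}\label{eq:reduced}
\tilde q=\frac12\|Y+Y^\top\|^2-\sum_i\delta_i|Y_i|^2-\sum_{i\in J}\delta_i\rho_i^2-\frac2\pi\ep^2|\rho|^2-2\tau\ep^2\xi_*^2+\cE,
\end{equation}
where $\cE$ again satisfies \eqref{eq:error}. All these forms are invariant, so this holds in each component separately.

\subsection{The bounded eigenvalues}
We use the following form of second-order perturbation theory.

\begin{lemma}\label{lem:pert}
Let $A=A_0+O(\ep)$ and $B=I+O(\ep)$ be symmetric matrices of fixed size, and let $\mu$ be an eigenvalue of the constant matrix $A_0$. Split $F=A-\mu B$ along the $\mu$-eigenspace of $A_0$ (block $0$) and its orthogonal complement. The eigenvalues of $A$ relative to $B$ that tend to $\mu$ are $\mu+(1+O(\ep))\eta$, where $\eta$ runs over the eigenvalues of $F^\flat=F_{00}+O(\ep^2)$.
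\end{lemma}

\begin{proof}
The blocks $F_{01}$ and $B_{01}$ are $O(\ep)$, and $F_{11}^{-1}$ is bounded. So $(F-\zeta B)^\flat=F^\flat-\zeta(I+O(\ep))$ for small $\zeta$. Now count negative indices.
\end{proof}

\subsubsection*{The components $\bV_\fx$ and $\bV_\fy$}
These lie in $N$. Here $\xi=\rho=0$, and $Y$ is skew or symmetric and supported in the leading block. By \eqref{eq:norm} and \eqref{eq:reduced} the eigenvalues are
\begin{equation}\label{eq:xy}
-\delta_1\qquad\text{and}\qquad2-\delta_1,
\end{equation}
with error $O(\ep^2)$ for type I and $O(\ep^3)$ for $C_1^{\II}$. At $C_0^{\II}$ they are exact, by Lemma~\ref{lem:normal}.

\subsubsection*{The component $\bV_\fs$}
By Theorem~\ref{thm:rep} it suffices to fix a unit vector $z\in Z$ and take, for distinct $i,j\le n$,
\[
\xi_i=Dz_i,\quad\xi_*=0,\quad Y_{ij}=\ep\big((T-R)z_i+Rz_j\big),\quad Y_{i*}=Pz_i,\quad Y_{*i}=Qz_i .
\]
The scalars $P,Q$ are absent if $p=0$. Membership in $N$ means $R=\ep^2T-\ep\big(Q+(1-t_{12})D\big)$, which leaves the coordinates $D,T,P,Q$. Direct summation gives $\rho=(T-R-\ep^2T)z$ and
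\[
\tfrac12\|Y+Y^\top\|^2=(1-2\ep^2)T^2+(P+Q)^2,\qquad\|Y\|^2=(T-R)^2+R^2-\ep^2T^2+P^2+Q^2 .
\]
Therefore
\begin{equation}\label{eq:sblock}
\begin{aligned}
\tilde q&=(1-2\delta_1)T^2+(P+Q)^2-\delta_1P^2-\delta_*Q^2+O(\ep^2),\\
\|X\|^2&=D^2+T^2+P^2+Q^2+2\ep T(D+Q-\tau P)+O(\ep^2).
\end{aligned}
\end{equation}
The limiting form $T^2+(P+Q)^2$ has eigenvalue $1$ on the $T$-axis, $2$ on the line $P=Q$, and $0$ on the $D$-axis and the line $P=-Q$. By Lemma~\ref{lem:pert} the eigenvalues are, up to $O(\ep^2)$,
\begin{equation}\label{eq:s}
0,\qquad1-2\delta_1,\qquad\text{and, if $p=1$,}\qquad-\frac{\delta_1+\delta_*}2,\qquad2-\frac{\delta_1+\delta_*}2 .
\end{equation}

The table requires one more order for the first of these. On the $D$-axis, $Y$ is skew and $\|Y\|=O(\ep)$, so $\tilde q=O(\ep^3)$. All other coefficients of $\tilde q$ involving $D$ are $O(\ep^2)$. For $\mu=0$ we obtain
\[
F^\flat=\begin{pmatrix}O(\ep^3)&O(\ep^2)\\O(\ep^2)&-\frac12(\delta_1+\delta_*)+O(\ep^2)\end{pmatrix},
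\]
or just the first entry if $p=0$. The last entry has exact order $\ep$, so the eigenvalue in question is $O(\ep^3)$.

For type II the table also requires one more order for the second. At $T=1$, $D=P=Q=0$ we have $\cE=O(\ep^3)$, and so, up to $O(\ep^3)$,
\[
\tilde q=1-\Big(2+\frac2\pi\Big)\ep^2-\delta_1,\qquad\|X\|^2=1+(\tau^2-\beta-3)\ep^2 .
\]
By \eqref{eq:sblock}, the other blocks of $F=\tilde q-\|X\|^2$ are, to leading order, $-D^2+2PQ$ and $-2\ep T(D+Q-\tau P)$. Eliminating $D,P,Q$ adds $(1+2\tau)\ep^2+O(\ep^3)$ to the coefficient of $T^2$. The eigenvalue is thus
\begin{equation}\label{eq:sfine}
1+\Big(2-\frac2\pi+2\tau-\tau^2+\beta\Big)\ep^2-\delta_1+O(\ep^3).
\end{equation}
By Lemma~\ref{lem:crit}, this is $1+(2-\frac2\pi)\ep^2$ at $C_0^{\II}$ and $1-(\frac2\pi+\kappa^2)\ep^2$ at $C_1^{\II}$, up to $O(\ep^3)$.

\subsubsection*{The component $\bV_\ft$}
If $p=0$, it lies in $N^\perp$. If $p=1$, it meets in $N$ a plane, parameterized by
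\[
\xi_*=D,\quad\xi_i=-\ep^2D,\quad Y_{ij}=\ep^2R,\quad Y_{i*}=\ep P,\quad Y_{*i}=\ep(T-P).
\]
The condition $Y^\top\one=-\Theta\xi$ gives $P=-\ep(1-t_{1*})D$ and $R=-\ep T+O(\ep^2)$. Since $|Y_*|^2=\rho_*^2=(T-P)^2$,
\[
\tilde q=(1-2\delta_*)T^2+O(\ep^2),\qquad\|X\|^2=D^2+T^2+2\ep DT+O(\ep^2).
\]
At $D=1$, $T=0$ we have $\|Y\|=O(\ep)$ and $\|Y+Y^\top\|=O(\ep^2)$, so $\tilde q=-2\tau\ep^2+O(\ep^3)$. Lemma~\ref{lem:pert} gives the eigenvalues
\begin{equation}\label{eq:t}
-2\tau\ep^2+O(\ep^3)\qquad\text{and}\qquad1-2\delta_*+O(\ep^2).
\end{equation}

Now take $\frac\pi2d+1$ and the eigenvalues \eqref{eq:large}, \eqref{eq:xy}, \eqref{eq:s}, \eqref{eq:sfine}, \eqref{eq:t}. Inserting the values from Lemma~\ref{lem:crit} and applying $\mu\mapsto\lambda_-+\mu/(2\pi)$ yields Table~\ref{tab}.

\subsection{Assertions A and B}
Up to $O(\ep^2)$, the eigenvalues of $q$ that tend to zero are $-\delta_1$ on $\bV_\fx$, the value $-\frac12(\delta_1+\delta_*)$ on a copy of $Z$ if $p=1$, and $0$. The others are positive and bounded away from zero. For large $d$ there are three cases.
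\begin{itemize}[leftmargin=*]
\item For type I, $\delta_1\sim2\ep$ and, if $p=1$, $\delta_*\sim\kappa\ep$ with $\kappa<2$. So $E_{\min}=\bV_\fx$.
\item For $C_1^{\II}$, $\delta_1=O(\ep^2)$ and $\delta_*\sim4\ep/\pi$. So $E_{\min}$ is a copy of $Z$.
\item For $C_0^{\II}$, $q$ is exactly the sum of three squares. So $E_{\min}$ is its kernel $\{Y^\top=-Y,\ \xi=Y\one\}$, the sum of $\bV_\fx$ and the copy $\{Y_{ij}=z_i-z_j\}$ of $Z$.
\end{itemize}
By Theorem~\ref{thm:rep}, the maximal isotropy type of $E_{\min}$ is $G_{p+2}$ for type I and $G_{p+1}$ for type II. Together with Lemma~\ref{lem:arcs}(i) and (ii), this proves A.

In every family the greatest eigenvalue is the first one in \eqref{eq:large}, which exceeds all others by more than $2$. Hence $E_{\max}$ is a line in $\bV_\ft$, and Lemma~\ref{lem:arcs}(iii) proves B.\qed

\section{Proof of Remark~\ref{rem:attain}}\label{app:attain}

Fix $d\ge4$. Let $W=I_d+X$ with $\|X\|=r\to0$, let $y_i$ be the off-diagonal part of $x_i$, and let $\ell_i,t_{ij}$ refer to $W$. In \eqref{eq:closed}, use $K=\ell\ell'(1+t^2/2)+O(r^4)$ for the nearly orthogonal pairs, and $K(w_i,e_i)=\frac\pi2w_{ii}+\frac13|y_i|^3+O(r^4)$. Since $(\ell_i-1)^2+|y_i|^2/\ell_i=|x_i|^2+O(r^4)$, we get
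\[
2\pi\cL(W)=\frac{\pi-2}4r^2-\frac13\sum_i|y_i|^3+\bigg[\frac\pi4\Big|\sum_ix_i\Big|^2+\frac12\Big(\sum_i(\ell_i-1)\Big)^2+\frac12\sum_{i<j}\ell_i\ell_jt_{ij}^2\bigg]+O(r^4).
\]
The bracket is nonnegative, and is $O(r^4)$ for $X\in E_{\min}$. So every limiting direction of minimizers maximizes $\sum|y_i|^3$ on the unit sphere of $E_{\min}$.

A $G_1$-fixed unit vector of $E_{\min}$ has $Y_{di}=-Y_{id}=a$ for $i<d$, no other nonzero off-diagonal entries, and $\xi_d=(d-1)a$. Thus $|a|\le1/(d-1)$, and
\[
\sum_i|y_i|^3\le(d-1)^{-3/2}+(d-1)^{-2}<3^{-1/2}.
\]
The value $3^{-1/2}$ is attained in $E_{\min}$ by the skew matrix with $Y_{12}=Y_{23}=Y_{31}=6^{-1/2}$, supported on three indices. Hence no minimizer is $G_1$-fixed for small $r$.\qed

\end{document}
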